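\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bd}{\boldsymbol{\delta}}

\title{Deadlock Resolution in Order-Optimal Worst-Case Time\\
for Any Number of Synchronized Planar Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters built from control barrier functions (CBFs) keep robots apart, but they can leave them in \emph{deadlock} short of their goals. Grover, Liu and Sycara resolved deadlock for two and three double-integrator robots, with asymptotic convergence. We treat any number of robots and determine, up to constant factors, how long resolution takes in the worst case. The robots move in the obstacle-free plane with acceleration limit $\alpha$ and must stay in the CBF safe set. They share a clock and a coordinate frame, and exchange no messages. They begin at rest, with positions and goals in a known square of side $W$ and with goals at least the safety distance $D_s$ apart. We show that a yes/no proximity sensor of range $5D_s$ suffices to bring every robot exactly to its goal in time $O(\sqrt{W/\alpha})$, the order needed by a single robot to cross the square. Deadlock can also be resolved when the robots cannot sense one another at all. The optimal time for a deterministic strategy is then $\Theta\big(\sqrt{D_s/\alpha}\,(W/D_s)^{4/5}\big)$. The exponent $4/5$ arises because the safe set forces nearby robots to have similar velocities.

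\medskip
\noindent\textbf{Keywords:} Collision Avoidance, Deadlock, Control Barrier Functions, Sorting Networks
\end{abstract}

\section{Introduction}

Robot teams in warehouses and in the field are often controlled in two layers. A nominal controller steers each robot to its goal, and a safety filter corrects this command when a collision threatens. A common filter is the quadratic program (QP) derived from control barrier functions \cite{ames,wang}. It considers only the present state, so it can hold the robots motionless against one another while their goals are still far away. This is called \emph{deadlock}.

Grover, Liu and Sycara \cite{grover} described deadlock as a force equilibrium and proposed a three-phase remedy: run the filter, rotate the deadlocked robots as a rigid body, and release them to their PD controllers. Their main theorem \cite[Theorem~6]{grover} shows that two robots then converge to their goals, provided that the PD controllers are overdamped and the goals are more than the safety distance apart. They describe the analogous maneuver for three robots. They leave $N\ge4$ open because the number of deadlock geometries grows rapidly with $N$. The rotation uses the other robots' states and goals, and the theorem gives no completion time. This leads to the following questions:
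\begin{enumerate}
\item Can every deadlock of $N$ robots be resolved within a time that does not grow with $N$?
\item What is the least such time under the acceleration limits and the CBF safety condition?
\item How does this time depend on what the robots can observe about one another?
\end{enumerate}

We answer them for double integrators in the obstacle-free plane that share a clock and a coordinate frame. The robots start at rest. Their positions and goals lie in a known square of side $W$, and the goals are at least the safety distance $D_s$ apart, which is necessary. With $\alpha$ the smallest acceleration limit, put
\[
\rho=W/D_s,\qquad t_*=\sqrt{D_s/\alpha}.
\]
The table gives the optimal worst-case time. All constants are absolute, and in particular independent of $N$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Information about other robots & Room used (side of a square) & Time, in units of $t_*$\\
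\hline
Complete & unrestricted & $\Theta(\rho^{1/2})$\\
Yes/no sensor of range $5D_s$ & $O(W)$ & $\Theta(\rho^{1/2})$\\
None & unrestricted & $\Theta(\rho^{4/5})$\\
None & any $L\ge CW$ & $\Theta(\rho^{4/5}+\rho^4D_s^2/L^2)$\\
\hline
\end{tabular}
\end{center}
The upper bounds give exact arrival, respect the input limits, and need no condition on the PD gains. The lower bounds assume equal acceleration limits and $\rho\ge16$. Those in the last two rows concern deterministic strategies that remain in the CBF safe set, and they already hold for four-robot deadlocks. Thus a minimal sensor matches a central planner up to a constant factor, while removing the sensor costs a factor of order $\rho^{3/10}$.

Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:review} recalls the CBF-QP and fixes the model. Section~\ref{sec:lower} proves the lower bounds. In Section~\ref{sec:moves} we build a small set of maneuvers that are safe for any number of robots. Section~\ref{sec:resolution} assembles them into resolution strategies and proves the main results, Theorems~\ref{thm:sense} and~\ref{thm:blind}. We close with limitations and open questions.

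\section{Prior Work}\label{sec:prior}

Three lines of work bear on this paper: avoidance control, deadlock resolution, and parallel routing.

\subsection{Prior Work on Avoidance Control}

Reciprocal velocity obstacles \cite{orca} and CBF-QPs \cite{ames,wang} compute collision-free commands from local information. We use the safe set of Wang, Ames and Egerstedt \cite{wang}, which limits the closing speed of each pair according to its braking distance. Safety alone does not imply progress, and CBF-based controllers can even create stable undesired equilibria \cite{reis}. Convergence from almost all initial conditions has been obtained by other means. Examples are the centralized hybrid controller of \cite{arslan} for any number of first-order robots, and the second-order navigation functions of \cite{verginis}, which have a decentralized multi-robot extension.

\subsection{Prior Work on Deadlock Resolution}

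The closest work is \cite{grover} and its journal version \cite{groverj}, which treats single integrators and again demonstrates resolution for two and three robots. Wang et al.\ \cite{wang} perturb the filter, and Chen, Guo and Li \cite{chen} add a right-hand rule to model predictive control. Two recent papers allow any number of robots on prescribed paths. Rostomyan, Savla and Ioannou \cite{rostomyan} exclude deadlock states with a centralized QP for robots in straight corridors. Sinhmar, Srivastava and Leonard \cite{sinhmar} prove finite-time progress without communication or a common clock, for generic conflicts that speed changes can resolve. Their assumptions exclude head-on encounters.

Our strategies need a common clock and free space. In return they cover every deadlock geometry and come with matching bounds on the completion time. We know of no earlier bounds of this kind for the CBF safe set.

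\subsection{Prior Work on Parallel Routing}

Demaine et al.\ \cite{demaine} plan centrally for unit-speed disks with maximum displacement $d$. They obtain makespan $O(d)$ for well-separated disks and $O(d+\sqrt N)$ in general; see also Yu \cite{yu} for grids. From \cite{demaine} we take the idea of spreading the robots and snapping them to a lattice. In these models crossing the workspace takes time of order $W$. Reaching order $\sqrt W$ requires high speeds, and the safe set then forbids streams of robots from passing close to each other.

Our combinatorial tools are classical. We use Batcher's bitonic sorter \cite{batcher}, Stone's device of shuffling the compared bit into the last position \cite{stone}, and the interleaved mesh addresses of Thompson and Kung \cite{thompson}. Goals are reached one address bit at a time, as in radix permutation networks \cite{koppelman}. Strategies without sensing are a continuous relative of oblivious routing \cite{borodin}. Our lower bound starts from an observation made for nonblocking networks \cite{yuan}: fixed routes that share a resource must have a common source or a common destination. It also uses a standard charging argument for quadtrees (cf.\ \cite{callahan}). What we add is a realization of the network operations inside the safe set, at a cost equal to the square root of their length scale, and the tight analysis without sensing.

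\section{Avoidance Control with CBFs: Review and Problem Statement}\label{sec:review}

We follow the model of \cite{wang,grover}. Robot $i\in\{1,\dots,N\}$ has position $\bp_i\in\mathbb R^2$, goal $\bg_i$, and dynamics
\[
\dot\bp_i=\bv_i,\qquad \dot\bv_i=\bu_i,\qquad \norm{\bu_i}_\infty\le\alpha_i .
\]
Let $\alpha=\min_i\alpha_i$. Unmarked norms are Euclidean. With $\Delta\bp_{ij}=\bp_i-\bp_j$ and $\Delta\bv_{ij}=\bv_i-\bv_j$, the barrier function is
\begin{equation}\label{eq:h}
h_{ij}=\sqrt{2(\alpha_i+\alpha_j)(\norm{\Delta\bp_{ij}}-D_s)}+\frac{\Delta\bp_{ij}^T\Delta\bv_{ij}}{\norm{\Delta\bp_{ij}}}.
\end{equation}
A motion is \emph{safe} if every pair satisfies $\norm{\Delta\bp_{ij}}\ge D_s$ and $h_{ij}\ge0$ at all times.

The nominal control is $\hat\bu_i=-k_p(\bp_i-\bg_i)-k_v\bv_i$ with $k_p,k_v>0$. The filter returns the minimizer $\bu_i^*$ of
\begin{equation}\label{eq:qp}
\norm{\bu_i-\hat\bu_i}^2\quad\text{subject to}\quad
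-\Delta\bp_{ij}^T\bu_i\le\frac{\alpha_i}{\alpha_i+\alpha_j}\,b_{ij}\ \ (j\ne i),\qquad \norm{\bu_i}_\infty\le\alpha_i .
\end{equation}
We need $b_{ij}$ only for robots at rest. There $b_{ij}=\norm{\Delta\bp_{ij}}h_{ij}^3$, as in \cite[proof of Theorem~1]{grover}. This is zero at distance $D_s$ and positive at larger distances.

\begin{definition}[\cite{wang,grover}]
Robot $i$ is in \emph{deadlock} if $\bv_i=\boldsymbol0$, $\bu_i^*=\boldsymbol0$ and $\bp_i\ne\bg_i$. A \emph{system deadlock} is a state in which all robots are in deadlock.
\end{definition}

\begin{definition}
Let $\Omega=[0,W]^2$ with $W\ge D_s$. An \emph{instance} consists of any number of robots at rest in $\Omega$, pairwise at least $D_s$ apart, with goals in $\Omega$ that are pairwise at least $D_s$ apart.
\end{definition}

Every system deadlock with such goals is an instance once $\Omega$ is large enough. So is every deadlock of part of a team whose other members have parked. The robots may leave $\Omega$ while they maneuver.

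\begin{definition}\label{def:strategy}
A \emph{strategy} is one deterministic program, run by all robots from a common instant $t=0$. It may use the time, the robot's own state and goal, and the constants $D_s,\alpha,W$. It is \emph{blind} if it uses nothing else. A \emph{proximity strategy} may also make \emph{queries}: the robot names a point within $4.5D_s$ of itself and learns whether some robot's center is within $0.5D_s$ of that point.
\end{definition}

In particular, the robots have no identifiers and do not know $N$.

The theorems are stated in physical units. Elsewhere in Sections~\ref{sec:lower}--\ref{sec:resolution} we measure length in units of $D_s$ and time in units of $t_*$, so that $D_s=\alpha=1$ and $W=\rho$. For a pair at distance $r$,
\begin{equation}\label{eq:hnorm}
h_{ij}\ge2\sqrt{r-1}+\dot r,
\end{equation}
with equality when $\alpha_i=\alpha_j=1$. The symbols $c$, $C$ and $O(\cdot)$ refer to positive absolute constants.

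\section{Analysis of Resolution Time for $N$ Robot Deadlock}\label{sec:lower}

In this section all acceleration limits are equal and $W\ge16$. We first exhibit a large family of deadlocks, and then count how many of them a blind strategy can serve in a given time.

\subsection{A Family of Hard Deadlocks}

Define sets of starts and goals by
\[
S=4\mathbb Z^2\cap[0,W/4]^2,\qquad G=S+(3W/4,0).
\]
Each has $M=(\lfloor W/16\rfloor+1)^2\ge\max\{4,W^2/256\}$ points. A \emph{task} is a pair $(\bp,\bg)\in S\times G$. Two tasks are \emph{compatible} if their starts differ and their goals differ.

\begin{lemma}\label{lem:hard}
Any $k$ pairwise compatible tasks are the tasks of $k$ of the robots in an instance that is a system deadlock of $2k$ robots.
\end{lemma}

\begin{proof}
For each task $(\bp,\bg)$, place a robot at $\bp$ with goal $\bg$. Place a partner at $\bp+\be$ with goal $\bp$, where $\be=(\bg-\bp)/\norm{\bg-\bp}$. The partner lies in $\Omega$ by convexity. Partners are at distance $1$, all other pairs are at distance at least $2$, and the goals are at least $4$ apart.

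At rest, each robot's nominal control is a positive multiple of the unit vector $\be'$ pointing at its partner. The corresponding constraint in \eqref{eq:qp} is $\be'^T\bu\le0$. The point of this half-plane nearest to the nominal control is $\boldsymbol0$, and $\boldsymbol0$ satisfies all other constraints. Hence $\bu^*=\boldsymbol0$ for every robot.
\end{proof}

\begin{theorem}[Travel Time]\label{thm:travel}
Let all $\alpha_i=\alpha$ and $W\ge16D_s$. There is an instance that is a two-robot system deadlock and from which no controller brings both robots within $D_s$ of their goals before time $\sqrt{W/\alpha}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hard} to the task $(\boldsymbol0,(3W/4,0))$. The first coordinate of this robot must change by at least $3W/4-1\ge W/2$. In time $T$ it changes by at most $T^2/2$.
\end{proof}

The next lemma describes the constraint that the safe set puts on fast motion. Although \eqref{eq:h} restricts only the closing speed, it controls the whole relative velocity, because robots that pass each other quickly were closing quickly a little earlier. The calculation is in Appendix~\ref{app:holder}.

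\begin{lemma}\label{lem:holder}
If two robots start at rest and move safely on $[0,t]$, then $\norm{\Delta\bv(t)}\le25\sqrt{\norm{\Delta\bp(t)}}$.
\end{lemma}

\subsection{Quadtree Based Complexity Analysis of Blind Strategies}

Under a blind strategy, a robot's trajectory depends only on its task. Trajectories that come close must therefore share a start or a goal. Informally, each small region belongs at each time to a few starts and goals, and each task must at some point pass from a region of its start to a region of its goal. Lemma~\ref{lem:holder} limits the rate of these handovers.

\begin{theorem}[Cost of Not Sensing]\label{thm:lower}
Let all $\alpha_i=\alpha$ and $W\ge16D_s$. Suppose that a blind strategy, started from any instance that is a four-robot system deadlock, is safe on $[0,T]$ and has every robot within $D_s$ of its goal at time $T$. Then
\[
T\ge c\,t_*\,\rho^{4/5}.
\]
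If it also keeps the robots in a fixed square of side $L\ge W$ during $[0,T]$, then $T\ge c\,t_*\,\rho^4D_s^2/L^2$.
\end{theorem}

\begin{proof}
Let $\bx_f(t)$ be the trajectory assigned to task $f$. By Lemma~\ref{lem:hard}, any two compatible tasks occur together in a four-robot system deadlock. Their trajectories therefore form a safe pair and obey Lemma~\ref{lem:holder}. Any two trajectories, compatible or not, have relative acceleration at most $2\sqrt2<3$. The argument for Theorem~\ref{thm:travel} gives $T\ge\sqrt W\ge4$.

We prove the second claim first. Put $K=\lceil T\rceil$ and $t_k=kT/K$ for $0\le k\le K$. Fix a half-open \emph{root} square that contains the given square and whose side is a power of two in $(L,2L]$.

\medskip\noindent\textbf{Cells and owners.}
Call a square \emph{crowded} at time $t_k$ if it contains the positions of three pairwise compatible tasks. The root is crowded, since $M\ge3$. Starting from the root, split crowded squares into four until none remains. Call the resulting squares the \emph{cells} at time $t_k$. A square of side $1/2$ has diameter less than $1$, so it is never crowded. Hence every cell has side at least $1/2$, and there are at most $16L^2$ cells.

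In each cell choose a maximal family of pairwise compatible tasks. It has at most two members. Call their starts and goals the \emph{owners} of the cell, so that there are at most four owners. By maximality, every task in the cell has its start or its goal among the owners.

\medskip\noindent\textbf{Tasks in one cell stay together.}
Let $Q$ be a cell of side $s$ at time $t_k$. Its parent has diameter at most $3s$ and contains three pairwise compatible tasks. A task in $Q$ shares its start with at most one of the three, and its goal with at most one. It is therefore compatible with at least one of them. So any two tasks in $Q$ are joined by a chain of at most three compatible pairs inside the parent. By Lemma~\ref{lem:holder} and $s\ge1/2$, their velocities differ by at most $75\sqrt{3s}\le184s$. At the neighboring times $t_{k\pm1}$ their positions consequently differ by at most
\begin{equation}\label{eq:spread}
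\sqrt2\,s+184s+\tfrac32\le190s .
\end{equation}

\medskip\noindent\textbf{Counting links.}
A cell at $t_k$ and a cell at $t_{k+1}$ are \emph{linked} if some task lies in both at the respective times. Charge each link to the smaller of its two cells, breaking ties arbitrarily. A set of diameter $190s$ meets at most $192^2$ squares of side $s$ in the dyadic subdivision of the root. Each such square lies in at most one cell of side at least $s$. By \eqref{eq:spread}, each cell is therefore charged at most $192^2$ times by links between $t_k$ and $t_{k+1}$. The number of these links is $O(L^2)$.

\medskip\noindent\textbf{Counting tasks.}
Say that $(\bp,\bg)$ is \emph{start-owned} at $t_k$ if $\bp$ is an owner of its cell. Otherwise $\bg$ is an owner. Every task falls in at least one of three classes.
\begin{enumerate}
\item It is not start-owned at $t_0$. Then $\bg$ is an owner of the cell that contains $\bp$.
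\item It is start-owned at $t_K$. Then $\bp$ is an owner of a cell within distance $1$ of $\bg$.
\item For some $k$, it is start-owned at $t_k$ and not at $t_{k+1}$. Then it is determined by a link and one owner of each of the two linked cells.
\end{enumerate}
At most $(s/4+3/2)^2\le11s^2$ points of $S$, and at most as many of $G$, lie within distance $1$ of a cell of side $s$. The cells have total area at most $4L^2$, so each of the first two classes has at most $176L^2$ tasks. The third has at most $16$ tasks per link, and hence $O(KL^2)$ in all. Therefore
\begin{equation}\label{eq:count}
W^4/256^2\le M^2\le CL^2T ,
\end{equation}
which is the second claim.

For the first claim, each coordinate of a robot changes by at most $T^2/2$. So we may take $L=W+T^2\le2T^2$, and \eqref{eq:count} gives $W^4\le CT^5$.
\end{proof}

Identifiers would not help a large team. Take $N=2M$ and give the robot starting at each $\bp\in S$ a fixed identifier. Any two compatible tasks extend to $M$ pairwise compatible ones, so Lemma~\ref{lem:hard} and the proof above apply unchanged.

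\section{Safe Maneuvers for $N$ Robots}\label{sec:moves}

We now build the components of the resolution strategies. Each is a sequence of simultaneous straight-line motions whose durations are fixed in advance, so the robots remain synchronized.

\subsection{Clear Moves}

A \emph{move of size $\lambda$} starts at rest and lasts $\tau=7\sqrt\lambda$. Robot $i$ selects a displacement $\bd_i$ with $\norm{\bd_i}\le\lambda$, possibly zero. It applies $4\bd_i/\tau^2$ for the first half of the move and $-4\bd_i/\tau^2$ for the second. It thus follows $\bp_i+\sigma(t)\bd_i$ and ends at rest, where the common profile $\sigma$ increases from $0$ to $1$ and satisfies
\begin{equation}\label{eq:profile}
\dot\sigma^2=\frac8{\tau^2}\min\{\sigma,1-\sigma\}.
\end{equation}
The relative position of a pair is $\bz(\sigma)=\bz(0)+\sigma\bw$, where $\bw=\bd_i-\bd_j$. The move is \emph{clear} if every pair satisfies
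\begin{equation}\label{eq:clear}
\norm{\bz(\sigma)}\ge1+\tfrac1{12}\norm{\bw}\min\{\sigma,1-\sigma\}\qquad(0\le\sigma\le1).
\end{equation}
The time reversal of a clear move is clear.

\begin{lemma}\label{lem:clear}
A clear move is safe and respects the input limits.
\end{lemma}

\begin{proof}
We have $\norm{\bu_i}\le4/49$, and $r=\norm{\bz}\ge1$ for every pair. By \eqref{eq:profile}, $\norm{\bw}\le2\lambda$ and \eqref{eq:clear},
\[
\dot r^2\le\norm{\bw}^2\dot\sigma^2\le\tfrac{16}{49}\norm{\bw}\min\{\sigma,1-\sigma\}\le\tfrac{192}{49}(r-1)\le4(r-1).
\]
So $h_{ij}\ge0$ by \eqref{eq:hnorm}.
\end{proof}

Each of the following tests implies \eqref{eq:clear} for a pair.
\begin{itemize}
\item[(A)] Some unit vector $\be$ parallel to $\bw$ satisfies $\be^T\bz(0)\ge1$ and $\be^T\bz(1)\ge1$.
\item[(B)] $\norm{\bz(\sigma)}\ge1+\norm{\bw}/24$ for all $\sigma$.
\end{itemize}
For (A), the function $\be^T\bz(\sigma)$ is affine with slope $\pm\norm{\bw}$. For (B), use $\min\{\sigma,1-\sigma\}\le1/2$. By (A), dilating all positions about the origin by a factor greater than one is clear, even when robots are exactly at the safety distance.

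\subsection{Maneuvers without Sensing}

The \emph{lattice of order $m$} consists of the \emph{sites} $6(x,y)$ with integers $0\le x,y<2^m$. The \emph{address} of a site is the bit string $a_{2m-1}\cdots a_0$ defined by
\[
x=\sum_ja_{2j}2^j,\qquad y=\sum_ja_{2j+1}2^j .
\]
For $s=2^j$, an \emph{$s$-block} is a set of sites whose addresses agree outside the last $2j$ bits. It is an $s\times s$ square of sites. All maneuvers below on a lattice of order $m$ begin and end with the robots at distinct sites, and keep them within distance $O(2^m)$ of the origin. Any number of sites may be vacant.

Let $n$ be the least integer with $2^n\ge2W+2$, so that $2^n\le8W$. Let $[\bp]$ be the integer point nearest to $2\bp$, with a fixed rule for ties.

\begin{lemma}[Entering and leaving the lattice]\label{lem:snap}
In every instance, two blind clear moves of total duration $O(\sqrt W)$ take each robot from $\bp_i$ to $6[\bp_i]$. These points are distinct sites of the lattice of order $n$. The same holds for the sites $6[\bg_i]$, and the reversed moves take the robots from these sites to their goals.
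\end{lemma}

\begin{proof}
First move from $\bp_i$ to $12\bp_i$. This is a dilation, of size $16W$. Then move to $6[\bp_i]$, a displacement of at most $3\sqrt2$. During the second move, distances are at least $12-6\sqrt2>3$ and $\norm{\bw}<9$. So (B) holds and the sites are distinct. The coordinates of $[\bp_i]$ lie in $[0,2W+\frac12]$. The argument uses only that the points are in $\Omega$ and at least $1$ apart, so it applies to the goals too.
\end{proof}

The next lemma is the main geometric step. Robots can travel a distance $s$ in time $O(\sqrt s)$ if they travel in rigid groups with gaps of order $s$ between the groups. We open these gaps at one scale at a time, which is why the room needed stays proportional to the lattice.

\begin{lemma}[Permuting address bits]\label{lem:bits}
Fix a permutation of the last $\ell$ bit positions. By blind clear moves of total duration $O(2^{\ell/4})$, all robots can apply this permutation to their addresses.
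\end{lemma}

\begin{proof}
We first exchange bits $k$ and $k+1$ in time $O(2^{k/4})$. Put $s=2^{\lfloor k/2\rfloor}$, and give the robot with address $a$ the label $\varepsilon=a_k-a_{k+1}\in\{-1,0,1\}$. The exchange displaces its site by $6s\varepsilon(d_x,d_y)$, where
\[
(d_x,d_y)=(-1,1)\ \text{ for even }k,\qquad (d_x,d_y)=(2,-1)\ \text{ for odd }k .
\]
The label is constant on each $s$-block, so the exchange permutes the $s$-blocks by translations. We use eight moves of size $12s$.

\emph{Compression.} Write a robot's site as $6(sX+\xi,\,sY+\eta)$ with $0\le\xi,\eta<s$, and call $6s(X,Y)$ the \emph{anchor} of its block. The robot moves horizontally to abscissa $6sX+\xi$, and then vertically to ordinate $6sY+\eta$. The map $sX+\xi\mapsto6sX+\xi$ is strictly increasing and integer valued. Hence, in the horizontal move, a pair either satisfies (A) or has $\bw=\boldsymbol0$ and satisfies (B). The same holds in the vertical move.

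\emph{Transport.} Each compressed block, together with its anchor, now makes the four displacements
\[
\varepsilon(2s,2s),\qquad \varepsilon(6sd_x,0),\qquad \varepsilon(0,6sd_y),\qquad -\varepsilon(2s,2s).
\]
We claim that any two anchors always differ by at least $2s$ in some coordinate.
\begin{itemize}
\item Before the first move they differ by at least $6s$ in some coordinate, and each anchor changes that coordinate by at most $2s$.
\item The fourth move ends at distinct points of $6s\mathbb Z^2$, so the same argument applies in reverse.
\item In the second and third moves, anchors with equal labels keep their relative position. For anchors with different labels, the difference in the coordinate that is not moving is congruent to $\pm2s$ modulo $6s$.
\end{itemize}
Robots in different blocks are therefore at least $2s-(s-1)=s+1$ apart, while $\norm{\bw}\le24s$. Robots in the same block have $\bw=\boldsymbol0$ and distance at least $1$. So (B) holds for all pairs.

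\emph{Expansion.} Finally, reverse the two compression moves at the new anchors. The eight moves take time $O(\sqrt s)=O(2^{k/4})$.

For a general permutation, bring the required bit to position $\ell-1$ by adjacent exchanges, then fill position $\ell-2$, and so on. Filling position $q$ uses each exchange $(k,k+1)$ with $k<q$ at most once. The total time is $\sum_{q<\ell}\sum_{k<q}O(2^{k/4})=O(2^{\ell/4})$.
\end{proof}

\begin{lemma}[Appending and deleting bits]\label{lem:append}
Suppose that each robot on the lattice of order $n$ holds an arbitrary string of $2j$ bits. Two blind clear moves of total duration $O(2^{(n+j)/2})$ append this string to its address, which places it on the lattice of order $n+j$. The reversed moves delete the last $2j$ bits, provided that the shortened addresses are distinct.
\end{lemma}

\begin{proof}
Let $s=2^j$. Dilate by the factor $s$, which puts the robots at the corners of distinct $s$-blocks. Then let each robot move straight to the site of its block named by its string.

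In the second move $\norm{\bw}\le6\sqrt2(s-1)$ for every pair. Since the two blocks differ, some signed coordinate vector $\be$ satisfies $\be^T\bz(0)\ge6s$ and $\be^T\bz(1)\ge6$. Thus
\[
\norm{\bz(\sigma)}\ge6+6(s-1)(1-\sigma)\ge1+(1-\sigma)\norm{\bw}/\sqrt2 ,
\]
which implies \eqref{eq:clear}. Both moves have size $O(2^{n+j})$.
\end{proof}

\begin{lemma}[Conveyor]\label{lem:belt}
Let $s\ge2$ be a power of two. Suppose that each robot knows a target site in its own $s$-block, and that the targets are distinct. Blind clear moves of total duration $O(s^2)$ take all robots to their targets.
\end{lemma}

\begin{proof}
Since $s$ is even, the $s\times s$ grid graph has a Hamiltonian cycle. Fix one, and number the sites of each block along it by residues modulo $K=s^2$. All robots first shift by $(3,3)$ into \emph{bays}, which is clear because $\bw=\boldsymbol0$. Then they perform rounds $k=0,\dots,K-1$, each made of two moves of size $6$:
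\begin{enumerate}
\item The robot that started at site $\mu$ and has target $\nu$ \emph{boards} if $\mu\equiv\nu+k \pmod K$, by returning from its bay to site $\mu$.
\item Every robot that has boarded advances one edge along the cycle.
\end{enumerate}
Each robot boards exactly once. From then on it is at site $\nu+k$ after the first move of round $k$. Boarded robots therefore occupy distinct sites, and each is at its target after the last round.

In a boarding move, every robot lies on the segment joining some site to its bay. Robots on different segments are at least $3$ apart. Two robots share a segment only if one waits in the bay and the other rests on the site, at distance $3\sqrt2$.

In an advancing move, bays are at distance at least $3$ from all grid edges, and robots on disjoint edges are at least $6$ apart. Robots on consecutive edges are at distances $6\sigma$ and $6(1-\sigma)$ from the common vertex, at a right or straight angle. They too are at least $3$ apart. Since $\norm{\bw}\le12$, test (B) holds in both moves.
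\end{proof}

\subsection{A Maneuver with One Query}

Let each robot carry a \emph{key} in $\{-1,+1\}$, and regard a vacant site as having key $0$. Pair up the addresses that differ only in bit $k$. In each pair, call one address \emph{low} and the other \emph{high}, by a rule known to all robots.

\begin{lemma}[Compare and exchange]\label{lem:compare}
By clear moves of total duration $O(2^{k/4})$, and with at most one query per robot, the robots can rearrange themselves within their pairs so that in every pair the low key is at most the high key.
\end{lemma}

\begin{proof}
Exchange bits $k$ and $0$ by Lemma~\ref{lem:bits}, and exchange them again at the end. In between, each pair consists of horizontal neighbors $6(2x,y)$ and $6(2x+1,y)$.

A robot with key $-1$ prefers the low site, and a robot with key $+1$ prefers the high site. Put $\varepsilon=0$ if the robot is at its preferred site. Otherwise put $\varepsilon=+1$ if it is at the left site and $\varepsilon=-1$ if it is at the right site. Each robot makes three moves:
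\begin{enumerate}
\item It steps aside by $\varepsilon(2,2)$. If $\varepsilon\ne0$, it then queries the other site of its pair.
\item It moves by $\varepsilon(6,0)$ if that site is vacant, and otherwise waits.
\item It steps back by $-\varepsilon(2,2)$.
\end{enumerate}
The queried site is at distance $\sqrt{20}<4.5$. Robots that have stepped aside are at least $2\sqrt2$ from every site, so the query detects exactly a robot that stayed on the queried site.

A robot alone in its pair ends at its preferred site. Two robots with different keys either both stay or both cross. Of two robots with equal keys, one stays and the other returns to its own site. In every case the robots end at distinct sites with the keys in order.

In the first and third moves, two robots differ by at least $6-4=2$ in some coordinate. In the second move, robots with different labels differ by at least $2$ in ordinate, and robots with label $0$ do not move. Two robots with the same nonzero label started in columns of equal parity. They are either in different rows, or begin at least $12$ apart and approach by at most $6$. So distances are at least $2$ and $\norm{\bw}\le12$ throughout, and (B) holds.
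\end{proof}

\section{Deadlock Resolution}\label{sec:resolution}

We keep the three-phase structure of \cite{grover} and replace the rigid rotation by a procedure that does not depend on the geometry of the deadlock.
\begin{enumerate}
\item In Phase 1 the robots run the CBF-QP \eqref{eq:qp}. As in \cite[Theorem~6]{grover}, the analysis starts when they have stopped, and we call this instant $t=0$. Appendix~\ref{app:ext} treats a switch made at nonzero speed.
\item In Phase 2 they enter the lattice, travel to the sites $6[\bg_i]$, and leave the lattice. The travel depends on the sensor:
\begin{enumerate}
\item with queries, the robots sort themselves by one bit of the goal address at a time;
\item without queries, they replace the start address by the goal address, partly through extra room and partly through a conveyor.
\end{enumerate}
\item In Phase 3 they use their nominal PD controllers.
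\end{enumerate}

For option (a) we use the following form of Batcher's theorem \cite{batcher}. Index $2^\ell$ keys by $\ell$-bit strings, and read bit $\ell$ of every index as $0$. For $q=1,\dots,\ell$, and for $k=q-1,\dots,0$ in turn, compare all pairs of indices that differ only in bit $k$, and put the smaller key at the index whose bit $k$ equals its bit $q$. Then the keys end in nondecreasing order.

\begin{theorem}[Resolution with a Proximity Sensor]\label{thm:sense}
For all $W\ge D_s$ there is a proximity strategy with the following properties. From every instance, for any $N$ and any gains $k_p,k_v>0$:
\begin{enumerate}
\item the motion is safe and respects the input limits;
\item every robot is at rest at its goal from time $C\sqrt{W/\alpha}$ onward, so deadlock does not recur;
\item the robots stay in a fixed square of side $CW$, and each makes at most $C\log^3(1+\rho)$ queries.
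\end{enumerate}
\end{theorem}

\begin{proof}
We follow the phases in order.

\medskip\noindent\textbf{Phase 1 $\to$ Phase 2.}
By Lemma~\ref{lem:snap}, the robots reach distinct sites of the lattice of order $n$ in time $O(\sqrt W)$. Each computes its \emph{goal address}, the address of $6[\bg_i]$. The goal addresses are distinct.

\medskip\noindent\textbf{Phase 2.}
We run stages $\ell=2n,2n-1,\dots,1$ and maintain this invariant: before stage $\ell$, each robot's address agrees with its goal address in all positions $\ge\ell$. It is vacuous for $\ell=2n$.

In stage $\ell$, a robot takes key $-1$ if bit $\ell-1$ of its goal address is $0$, and key $+1$ otherwise. Group the sites by their address bits in positions $\ge\ell$. Run Batcher's network on the last $\ell$ bits, in all groups at once, and carry out each layer of comparisons by Lemma~\ref{lem:compare}. No robot leaves its group.

Consider one group. By the invariant, its robots with key $-1$ have distinct goal addresses in the lower half of the group. There are thus at most $2^{\ell-1}$ of them. After sorting they occupy the first addresses of the group, so they all lie in its lower half. In the same way, the robots with key $+1$ all lie in its upper half. Bit $\ell-1$ is now correct for every robot, which restores the invariant. After stage $1$, each robot is at its goal address.

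There is one layer on bit $k$ for each pair $(q,\ell)$ with $k<q\le\ell\le2n$, and hence there are at most $(2n-k)^2$ such layers. The total time is
\[
\sum_{k=0}^{2n-1}(2n-k)^2\,O(2^{k/4})\le O(2^{n/2})\sum_{q\ge1}q^22^{-q/4}=O(\sqrt W).
\]
Each robot makes at most $(2n)^3$ queries and stays within $O(2^n)=O(W)$ of the origin.

\medskip\noindent\textbf{Phase 2 $\to$ Phase 3.}
The reversed moves of Lemma~\ref{lem:snap} bring the robots to rest at their goals in a further time $O(\sqrt W)$. All moves were clear, so Lemma~\ref{lem:clear} gives safety and the input limits. At the goals the nominal controls vanish and $h_{ij}\ge0$, so the robots stay there safely.
\end{proof}

By Theorem~\ref{thm:travel}, no controller improves this worst-case time by more than a constant factor when the acceleration limits are equal and $\rho\ge16$. We next remove the sensor.

\begin{theorem}[Resolution without Sensing]\label{thm:blind}
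For all $W\ge D_s$ and $L\ge CW$ there is a blind strategy with the following properties. From every instance, for any $N$ and any gains $k_p,k_v>0$, the motion is safe, respects the input limits, and stays in a fixed square of side $L$. Every robot is at rest at its goal from time
\[
C\,t_*\big(\rho^{4/5}+\rho^4D_s^2/L^2\big)
\]
onward. In particular, for $L\ge CD_s\rho^{8/5}$ the time is $O(t_*\rho^{4/5})$.
\end{theorem}

\begin{proof}
The transitions into and out of Phase 2 are blind, and are the same as in Theorem~\ref{thm:sense}. It remains to describe the travel on the lattice.

Fix an integer $j$ with $0\le j\le3n/5$, so that $n-j\ge1$. Each robot writes its start address as $(A,B)$ and its goal address as $(E,F)$. Here $A$ and $E$ have $2j$ bits, while $B$ and $F$ have $2(n-j)$ bits. It changes its address in five steps:
\[
(A,B)\to(A,B,E)\to(A,E,B)\to(A,E,F)\to(E,F,A)\to(E,F).
\]
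The first step appends $E$ by Lemma~\ref{lem:append}. The second and fourth are fixed permutations of the $2(n+j)$ bit positions, and use Lemma~\ref{lem:bits}. The third keeps each robot in its $2^{n-j}$-block. Its targets are distinct because the goal addresses $(E,F)$ are distinct, so Lemma~\ref{lem:belt} applies. For the same reason, the fifth step may delete $A$ by Lemma~\ref{lem:append}.

All moves are blind and clear. The whole strategy stays in a fixed square of side $C_02^{n+j}$, for an absolute constant $C_0$, and takes time
\begin{equation}\label{eq:time}
O\big(2^{(n+j)/2}+4^{\,n-j}\big).
\end{equation}
Choose the largest $j\le3n/5$ with $C_02^{n+j}\le L$. Such a $j\ge0$ exists when $L\ge8C_0W$. The first term in \eqref{eq:time} is at most $2^{4n/5}$. If $j=\lfloor3n/5\rfloor$, the second is at most $4\cdot2^{4n/5}$. Otherwise $L<2C_02^{n+j}$, and
\[
4^{\,n-j}=16^n/4^{\,n+j}<4C_0^2\,16^n/L^2 .
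\]
Since $2^n\le8W$, the stated bound follows.
\end{proof}

Theorem~\ref{thm:lower} matches both terms of this bound. For instance, when the room is a sufficiently large constant multiple of $W$, the optimal time is $\Theta(t_*\rho^2)$ without the sensor and $\Theta(t_*\rho^{1/2})$ with it.

\section{Conclusions}

We extended provable deadlock resolution in the model of \cite{grover} from two and three robots to any number, with exact arrival and bounded inputs. For synchronized robots in the obstacle-free plane, we found the worst-case resolution time up to constant factors. Its exponent in $W/D_s$ is $1/2$ with a yes/no proximity sensor and $4/5$ for deterministic strategies with no sensor. No enumeration of deadlock geometries is needed.

The results have limits. Phase 2 is a timed schedule that assumes exact dynamics, a common clock and frame, and a known square. It moves the whole team and needs free space outside that square. Like Phase 2 of \cite{grover}, it keeps $h_{ij}\ge0$ by construction and does not pass through the QP. The constants are large, and we have not optimized them or run experiments. The optimality is worst-case, and individual instances may admit much faster solutions.

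Two questions seem especially natural. The first is whether time $O(\sqrt{W/\alpha})$ is attainable with local sensing and no common clock. The second is whether the exponent $4/5$ can be lowered if only the distances are constrained, since our lower bound uses $h_{ij}\ge0$ through Lemma~\ref{lem:holder}.

\appendix
\section*{Appendix}

We give the calculation behind Lemma~\ref{lem:holder}, followed by two extensions of the resolution strategy.

\section{Derivation of the Relative Velocity Bound}\label{app:holder}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
Let $v=\norm{\Delta\bv(t)}>0$, and suppose that $\norm{\Delta\bp(t)}\le v^2/600$. The relative acceleration is at most $3$ and the robots start at rest, so $t\ge v/3$. Put $\tau=v/30$, $t'=t-\tau\ge0$ and $\be=\Delta\bv(t)/v$. Then
\[
\norm{\Delta\bv(t')-v\be}\le3\tau=\frac v{10},\qquad
\norm{\Delta\bp(t')+\tau v\be}\le\frac{v^2}{600}+\frac{3\tau^2}2=\frac{\tau v}{10}.
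\]
It follows that, at time $t'$,
\[
r\le1.1\,\tau v,\qquad \Delta\bp^T\Delta\bv\le-(1-0.1-0.1-0.01)\,\tau v^2=-0.79\,\tau v^2 .
\]
Hence $\dot r<-0.7v$, whereas $2\sqrt{r-1}\le2v\sqrt{1.1/30}<0.4v$. Equality holds in \eqref{eq:hnorm}, so $h_{ij}(t')<0$, contradicting safety. Therefore $v^2<600\norm{\Delta\bp(t)}$.
\end{proof}

\section{Speed Limits and Switching at Nonzero Speed}\label{app:ext}

Both statements below are in physical units.

\paragraph{Speed limits.}
Every move in Theorem~\ref{thm:sense} has size $O(W)$, so all speeds are $O(\sqrt{\alpha W})$. Slowing the whole schedule by a common factor keeps the paths and reduces all accelerations and closing speeds. It therefore preserves safety. Under an additional speed limit $V$, this gives resolution in time $O(\sqrt{W/\alpha}+W/V)$. The instance of Theorem~\ref{thm:travel} shows that this order is again optimal for equal limits and $\rho\ge16$.

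\paragraph{Switching at nonzero speed.}
Suppose that at a common switching time $t_1$, all speeds are at most $\bar v$ and all distances are at least $D_s+2\bar v^2/\alpha$. Let robot $i$ apply $\bu_i=-\alpha\bv_i(t_1)/\bar v$ for a time $\bar v/\alpha$. It stops after traveling at most $\bar v^2/(2\alpha)$. Distances thus remain at least $D_s+\bar v^2/\alpha$, and closing speeds are at most $2\bar v$, so $h_{ij}\ge0$ throughout. If the robots stop inside $\Omega$, Theorems~\ref{thm:sense} and~\ref{thm:blind} apply from there. When Phase 1 maintains these speed and distance margins, an agreed time-out can therefore replace deadlock detection.

\end{document}
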